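\documentclass[11pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,geometry,algorithm,algpseudocode}
\usepackage[authoryear]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\lz}{\underline{z}}
\newcommand{\uz}{\overline{z}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title{Accumulation of Monte Carlo errors in\\ high-dimensional multiple testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A step-down procedure that simulates a new Gaussian critical value in every step loses the monotonicity on which familywise error control rests. With $d$ hypotheses, its Monte Carlo errors could accumulate over $d$ steps. We study to what extent they do. For jointly Gaussian statistics, uncorrected empirical quantiles of $B$ draws inflate the familywise error rate by at most $C\sqrt{\log\log(B)/B}$, in every dimension and for every correlation matrix. For $\log d=o(B)$ we obtain the worst-case inflation with its exact constant. If only the statistics of the true null hypotheses are Gaussian, the errors can accumulate, and the level is asymptotically maintained if and only if $\log\log\log d=o(B)$. As an application, the adversarially robust procedures of Kock and Preinerstorfer remain asymptotically valid without their Monte Carlo correction, and with far fewer draws.
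\end{abstract}

\section{Introduction}

Step-down procedures that take their critical values from the distribution of a maximum are a standard tool for controlling the familywise error rate (FWER) under dependence, cf., e.g., \cite{WY}, \cite{RW}, \cite{ABR}, and \cite{CCK13}. Their validity rests on monotonicity: the critical value for a set of hypotheses must not fall below that for any of its subsets. Examples in \cite{RW} and \cite{GS} show that control can fail otherwise.

In practice, the critical values are simulated. For a single test this is harmless, because an order statistic of $B$ draws yields a test of exactly known level, cf.~\cite{Dwass} and \cite{Barnard}. It is also harmless in a step-down procedure that reuses one set of draws throughout, since monotonicity is then preserved. If the draws are renewed in every step, as happens when a simulation-based quantile routine is called repeatedly, monotonicity is lost. (The algorithms of \cite{GH} address a different problem, namely reproducing the decisions that exact $p$-values would give.)

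The only analysis of renewed draws that we know of is in \cite{KP}, who construct step-down procedures for $d$ means under adversarial contamination. They point out that Monte Carlo errors might add up over as many as $d$ steps. To guard against this, they raise the rank of the order statistic until each step underestimates its target with probability at most about $1/(dB)$. The correction is costly. It is undefined unless $B$ is at least of order $\log d$. For $\alpha=0.05$, $B=1{,}000$ and $d=10{,}000$, it uses the empirical $0.983$-quantile.

In the present paper we ask whether the errors actually add up. The answer has three parts.
\begin{enumerate}
\item For \emph{jointly Gaussian statistics} they essentially do not. Without any correction, the FWER is at most $\alpha+C\sqrt{\log\log(B)/B}$, whatever the dimension, the means and the correlations (Theorem~\ref{thm:gauss}). If $d\to\infty$ and $\log d=o(B)$, the worst-case FWER is $\alpha+(\kappa+o(1))\sqrt{\alpha(1-\alpha)/B}$ for an explicit $\kappa\approx0.74$ (Theorem~\ref{thm:kappa}).
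\item For \emph{arbitrary statistics}, the factor $d$ in the union bound over steps can be replaced, up to logarithms of the per-step error probability, by $\log\log d$ (Theorem~\ref{thm:cross}). This removes the correction from the one- and two-sample procedures of \cite{KP} (Corollary~\ref{cor:KP}).
\item The factor $\log\log d$ is needed if nothing is assumed about the statistics of the false null hypotheses. We find the exact asymptotics of the worst-case FWER in that model. It converges to $\alpha$ if and only if $\log\log\log d=o(B)$ (Theorem~\ref{thm:triple}).
\end{enumerate}

The upper bounds exploit that the procedure stops as soon as a critical value exceeds its predecessor. For i.i.d.~critical values this leads to the descending runs familiar from \cite{vN}. To handle critical values whose distributions change from step to step, we use three known properties of Gaussian maxima, which are recalled in Appendix~\ref{app:aux}. The dimension-free bound also requires rotating the data against the simulated draws. That argument builds on the Maurey--Pisier interpolation, cf.~\cite{Pisier}.

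Section~\ref{sec:finite} contains finite sample guarantees for arbitrary statistics. Worst-case error rates are studied in Section~\ref{sec:worst}. The proofs are in Appendices~\ref{app:aux}--\ref{app:worst}.

\section{Step-down testing with renewed draws}\label{sec:finite}

\subsection{Setting and algorithm}

Let $d\geq2$ and $[d]:=\{1,\dots,d\}$. The statistician has a vector $S\in\R^d$ of test statistics and a $d\times d$ correlation matrix $R$, which may be singular. For $\emptyset\neq A\subseteq[d]$ write $\|z\|_A:=\max_{j\in A}|z_j|$. We study Algorithm~\ref{algo}.

\begin{algorithm}[ht]
\caption{Step-down procedure with renewed draws}\label{algo}
\begin{algorithmic}[1]
\State \textbf{Input:} $S$, $R$, and integers $1\leq r\leq B$. \textbf{Initialize:} $\hat\Pi_0\gets[d]$.
\For{$k=0,1,2,\dots$}
\State Draw $z_1,\dots,z_B$ from $\mathsf N_d(0,R)$, independently of each other and of earlier draws.
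\State $\hat c_k\gets$ the $r$th smallest of $\|z_1\|_{\hat\Pi_k},\dots,\|z_B\|_{\hat\Pi_k}$.
\State $\hat\Pi_{k+1}\gets\{j\in\hat\Pi_k:|S_j|\leq\hat c_k\}$.
\State If $\hat\Pi_{k+1}\in\{\hat\Pi_k,\emptyset\}$, \textbf{return} the set $\hat\Pi:=\hat\Pi_{k+1}$ of retained hypotheses.
\EndFor
\end{algorithmic}
\end{algorithm}

Denote by $J\neq\emptyset$ the set of true null hypotheses, so that the FWER is $\P(J\not\subseteq\hat\Pi)$. Set
\[
s:=B+1-r\qquad\text{and}\qquad a:=s/(B+1).
\]
The number $a$ is the exact level of a single Monte Carlo test with rank $r$. \emph{We assume throughout that $s\leq r$, i.e., $a\leq1/2$.} For a target level $\alpha\in[1/(B+1),1/2]$, the \emph{uncorrected rank} is $r=\lceil(1-\alpha)(B+1)\rceil$. It satisfies $\alpha-1/(B+1)<a\leq\alpha$.

Let $H_A$ be the cdf of $\|Z\|_A$ for $Z\sim\mathsf N_d(0,R)$, and let $G$ be the cdf of the $\mathrm{Beta}(r,s)$ distribution. A step with active set $\hat\Pi_k=A$ then produces a critical value with cdf $F_A:=G\circ H_A$. Our bounds involve
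\[
N:=\log\Big(e+\frac{\log d}{s}\Big),\qquad \Lambda:=1+\log N,\qquad \psi(\delta):=\delta\log^2(e^2/\delta),
\]
where $\psi(0):=0$. The function $\psi$ is increasing on $[0,1]$. Unless stated otherwise, $c$ and $C$ denote positive universal constants that may change from line to line.

\subsection{The effective number of steps}

For $x>0$ define the event
\[
\mathcal E(x,J):=\big\{\text{some executed step $k$ has $J\subseteq\hat\Pi_k$ and $\hat c_k<x$}\big\}.
\]
A false rejection occurs exactly when $\mathcal E(\|S\|_J,J)$ does. Put $\delta:=F_J(x)$. Since $F_A\leq F_J$ for $A\supseteq J$, we have $\P(\mathcal E(x,J))\leq1-(1-\delta)^d\leq d\delta$. This is the bound used in \cite{KP}. It can be improved as follows.

\begin{theorem}\label{thm:cross}
Let $S$, $R$, $J$ and $x>0$ be non-random, and let $\delta=F_J(x)$.
\begin{enumerate}
\item[(i)] It holds that $\P(\mathcal E(x,J))\leq CN\psi(\delta)$.
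\item[(ii)] If $R_{j,k}=0$ for all $j\in J$ and $k\notin J$, then $\P(\mathcal E(x,J))\leq\delta e^{1-\delta}$.
\item[(iii)] If $\log(d)/s\to0$, then $\P(\mathcal E(x,J))\leq\delta e^{1-\delta}+o(1)$, uniformly in $S$, $R$, $J$ and $x$.
\end{enumerate}
\end{theorem}

In (ii) and (iii), the errors thus accumulate as if there were at most $e$ steps. The reason for (i) is the following. Consider steps that have an appreciable chance of producing a critical value below $x$. Log-concavity forces each of them either to stop the algorithm or to shrink the distance to $x$ geometrically, with probability bounded away from zero. The relevant distances differ by a factor of about $1+\sqrt{\log(d)/s}$ at most, which leaves room for about $N$ such steps.

\begin{remark}
Gaussianity of the draws is essential. Let $x\in(0,1)$, $J=\{1\}$ and $S_j=j+1$. Let a draw have coordinates $U+j\mathbf 1\{U>x\}$, $j\in[d]$, with $U$ uniform on $(0,1)$. Each step then either produces a critical value below $x$, with probability $\delta=G(x)$, or rejects exactly one hypothesis. Hence the bound $1-(1-\delta)^d$ is attained.
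\end{remark}

\subsection{Familywise error guarantees and testing under contamination}

Now let $(S,R)$ be random, with the draws generated conditionally on $(S,R)$. We measure the error of the Gaussian approximation on the true null hypotheses by
\[
\varrho:=\sup_{0<u<1}\big[\P\big(H_J(\|S\|_J)>u\big)-(1-u)\big]\geq0.
\]

\begin{theorem}\label{thm:fwer}
For every distribution of $(S,R)$,
\[
\P(J\not\subseteq\hat\Pi)\leq a+\varrho+C\Big(\sqrt{a\Lambda/B}+\Lambda/B\Big).
\]
\end{theorem}

We apply this in the setting of \cite{KP}. There, $n>3$ i.i.d.~vectors in $\R^d$ have coordinates with standard deviations at least $b_1>0$ and centered $L^m$-norms at most $b_2$, for some $m>2$. An adversary replaces at most $\overline\eta n$ of them, and $J$ indexes the coordinates with mean zero. The vector $S$ consists of normalized quantile-winsorized means, and $R$ is the quantile-winsorized sample correlation matrix. The respective winsorization fractions are $\lambda_1\overline\eta+\lambda_2\log(dn)/n$ and $\lambda_1'\overline\eta+\lambda_2'\log(d^2n)/n$, with $\lambda_1,\lambda_1'>1$ and $\lambda_2,\lambda_2'>0$. Both are taken to be below $1/2$, since nothing is rejected otherwise. The two-sample setting is analogous, with two independent contaminated samples.

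Let $\mathfrak R$ denote the remainder term in Theorem~2.2 (one sample) or Theorem~3.7 (two samples) of \cite{KP}. It does not depend on the level, and it tends to zero if each sample satisfies
\begin{equation}\label{eq:regime}
\sqrt{n\log d}\;\overline\eta^{\,1-1/m}\to0\qquad\text{and}\qquad\log d=o\big(n^{(m-2)/(5m-2)}\big).
\end{equation}
Those theorems are proved by showing that $\P(\|S\|_J>H_J^{-1}(u))\leq1-u+\mathfrak R$ for every $u\in(0,1)$, i.e., that $\varrho\leq\mathfrak R$. Theorem~\ref{thm:fwer} therefore gives the following.

\begin{corollary}\label{cor:KP}
In the one- and two-sample settings of \cite{KP}, run their Algorithm~3 or~6 with the uncorrected rank. Then the FWER is at most
\[
\alpha+\mathfrak R+C\sqrt{\Lambda/B}.
\]
Under~\eqref{eq:regime}, this bound converges to $\alpha$ as soon as $B/\log\log n\to\infty$, where $n$ is the (smaller) sample size.
\end{corollary}

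By comparison, the rank used in \cite{KP} is one plus the $(1-1/B)^{1/d}$-quantile of the $\mathrm{Bin}(B,1-\alpha)$ distribution. It exceeds $B$ unless $B\geq\log(d)/|\log(1-\alpha)|$, and under~\eqref{eq:regime} this threshold can be a power of $n$.

\begin{remark}\label{rem:reuse}
If the same draws are used in all steps, the monotonicity argument of \cite{RW} bounds the FWER by $a+\varrho$. This is the simplest remedy when the draws can be stored or regenerated. Our results quantify what is lost when they are renewed instead.
\end{remark}

\section{Worst-case familywise error rates}\label{sec:worst}

\subsection{Two models}

We now isolate the Monte Carlo error by taking $R$ non-random and $\varrho=0$. For given $(B,r,d)$ we consider two suprema of the FWER.
\begin{itemize}
\item $\W_G$ is taken over all $R$ and all $S\sim\mathsf N_d(\theta,R)$, with $J=\{j:\theta_j=0\}$.
\item $\W$ is taken over all $R$ and $J$, and all $S$ whose subvector $S_J$ is $\mathsf N(0,R_{J,J})$.
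\end{itemize}
Clearly $a\leq\W_G\leq\W$. The second model imposes just what the usual monotonicity argument uses: with exact critical values, the statistics of the false null hypotheses are irrelevant for validity. Limits are taken in the following regime.

\begin{assumption}\label{ass}
It holds that $B\to\infty$, $d=d(B)\to\infty$, and $a\to\alpha\in(0,1/2)$.
\end{assumption}

\subsection{Jointly Gaussian statistics}

Our first result in this model does not involve the dimension.

\begin{theorem}\label{thm:gauss}
For all $B\geq3$ and all $d$,
\[
\W_G\leq a+C\sqrt{\frac{\log\log B}{B}}.
\]
\end{theorem}

A long run of the algorithm near $\|S\|_J$ requires the distribution of the critical value to change abruptly as the threshold moves, at many different scales. The proof shows that such changes are very unlikely when $S-\theta$ has the same distribution as the draws, cf.~Proposition~\ref{prop:smooth}.

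When $B$ is large relative to $\log d$, the worst case can be identified exactly. Let $\Phi$ denote the standard normal cdf.

\begin{theorem}\label{thm:kappa}
Let Assumption~\ref{ass} be satisfied and let $\log d=o(B)$. Then both $\W_G$ and $\W$ equal
\[
a+(\kappa+o(1))\sqrt{\frac{\alpha(1-\alpha)}{B}},\qquad\text{where}\quad\kappa:=\int_\R\Phi(t)\big(e^{1-\Phi(t)}-1\big)\,dt\approx0.74 .
\]
The lower bound holds without the condition $\log d=o(B)$.
\end{theorem}

Hence Theorem~\ref{thm:gauss} is sharp up to the factor $\sqrt{\log\log B}$. Together with Theorem~\ref{thm:fwer}, it also follows that the inflation is of exact order $B^{-1/2}$ whenever $\log d=O(B)$. This includes the whole range in which the correction of \cite{KP} is defined.

\begin{remark}
For $\log d=o(B)$, keeping the worst-case FWER below $\alpha$ requires a slack $\alpha-a$ of $\kappa+o(1)$ Monte Carlo standard errors $\sqrt{\alpha(1-\alpha)/B}$, and this slack suffices. The rank of \cite{KP} uses about $\sqrt{2\log(dB)}$ standard errors. For $\alpha=0.05$ and $B=1{,}000$, the asymptotic formula gives a slack of about $0.005$. Their slack is about $0.03$ for $d=10{,}000$.
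\end{remark}

\subsection{Unrestricted statistics for the false null hypotheses}

In the larger model, the errors do accumulate once $\log d$ is large relative to $B$. Write $\kl(a,p):=a\log\frac ap+(1-a)\log\frac{1-a}{1-p}$.

\begin{theorem}\label{thm:triple}
Let Assumption~\ref{ass} be satisfied and let $\log(d)/B\to\infty$. Let $p^*\in(a,1)$ solve $B\,\kl(a,p^*)=\Lambda$. Then
\[
\W-a=(1+o(1))(p^*-a).
\]
In particular, if $\log\log\log d=o(B)$, then
\[
\W=a+(1+o(1))\sqrt{\frac{2\alpha(1-\alpha)\log\log(\log(d)/B)}{B}},
\]
whereas $\W\to1$ if $B=o(\log\log\log d)$.
\end{theorem}

Theorems~\ref{thm:fwer} and~\ref{thm:triple}, applied along subsequences, show that under Assumption~\ref{ass}
\[
\W\to\alpha\quad\Longleftrightarrow\quad\log\log\log d=o(B).
\]
The failure in the complementary regime already occurs with constant statistics for the false null hypotheses. Thus, for levels bounded away from zero, the order of the Monte Carlo term in Theorem~\ref{thm:fwer} cannot be improved. Moreover, Theorem~\ref{thm:gauss} cannot be proved from the distribution of $S_J$ alone.

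\section{Conclusion}

Renewing the draws in every step of a Gaussian step-down procedure costs far less than a union bound over the steps suggests. For $\log d=O(B)$, the cost is of the order of one Monte Carlo standard error. For jointly Gaussian statistics, it vanishes as $B\to\infty$ uniformly in the dimension. In general, it is governed by a triple logarithm of the dimension, and the resulting bound applies to winsorized statistics under adversarial contamination. We have not made the universal constants explicit, and we do not know whether the factor $\sqrt{\log\log B}$ in Theorem~\ref{thm:gauss} can be removed.

\appendix
\numberwithin{equation}{section}

\section{Auxiliary results}\label{app:aux}

Write $\bar\Phi=1-\Phi$, $\varphi=\Phi'$ and $\lambda_A:=-\log H_A$. The normal hazard rate $\mathfrak m:=\varphi/\bar\Phi$ satisfies $0<\mathfrak m'<1$ and $1/2<\mathfrak m(0)<1$. We use three known facts.
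\begin{enumerate}
\item[(G1)] If $Z$ is Gaussian and $\mathcal K\subseteq\R^d\times\R$ is closed and convex, then $v\mapsto\P((Z,v)\in\mathcal K)$ is log-concave \citep{Prekopa}. In particular, $\lambda_A$ is convex and strictly decreasing on $(0,\infty)$.
\item[(G2)] The maximum of finitely many jointly Gaussian $\mathsf N(0,1)$ variables has a density $\varphi\Sigma$ with $\Sigma$ non-decreasing; see the proof of Theorem~3 in \cite{CCK15}, and cf.~\cite{Yl}. Hence its density at $t\geq0$ is at most $\mathfrak m(t)\leq t+1$.
\item[(G3)] For $t,v>0$ we have $\Phi^{-1}(H_A(t+v))\geq\Phi^{-1}(H_A(t))+v$, by Gaussian isoperimetry \citep{Borell}. Hence the hazard rate of $H_A$ is at least $\mathfrak m(\Phi^{-1}(H_A))$, and thus at least $c$ wherever $H_A\geq e^{-3}$.
\end{enumerate}
Algorithm~\ref{algo} is unaffected if the $|S_j|$ and all critical values are transformed by $t\mapsto y=-\log(2\bar\Phi(t))$. We call this the \emph{logarithmic scale}. We keep the symbols $H_A$, $F_A$ and $\lambda_A$ in that scale, and denote the density of $H_A$ there by $h_A$.

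\begin{lemma}\label{lem:H}
In the logarithmic scale, the following hold on $(0,\infty)$.
\begin{enumerate}
\item[(a)] $\lambda_A$ is convex.
\item[(b)] $e^yh_A(y)$ is continuous and non-decreasing, and $h_A\leq1$.
\item[(c)] $h_A\geq c(1-H_A)/\sqrt{\log d}$ wherever $H_A\geq e^{-3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $dy/dt=\mathfrak m(t)$ increases, $t$ is concave in $y$, and (G1) gives (a). By (G2), $h_A\leq 1$ and $h_A(y)=e^{-y}\Sigma(t)/2$. Part (a) rules out upward jumps of $\Sigma$, which proves (b).

For (c), let $g=\Phi^{-1}(H_A(y))\leq t$. The union bound gives $\bar\Phi(g)\leq2d\bar\Phi(t)$, so $\mathfrak m(t)^2-\mathfrak m(g)^2\leq2\int_g^t\mathfrak m\leq2\log(2d)$. By (G3),
\[
\frac{h_A(y)}{1-H_A(y)}\geq\frac{\mathfrak m(g)}{\mathfrak m(t)}\geq\Big(1+\frac{2\log(2d)}{\mathfrak m(g)^2}\Big)^{-1/2}\geq\frac{c}{\sqrt{\log d}}.\qedhere
\]
\end{proof}

Put $\bar G(q):=G(e^{-q})$, so that $F_A=\bar G\circ\lambda_A$, and let $\chi:=-(\log\bar G)'$. Define $q_1>q_2$ by $\bar G(q_1)=1/3$ and $\bar G(q_2)=2/3$, and set $w:=q_1-q_2$.

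\begin{lemma}\label{lem:G}
The function $\chi$ is non-decreasing, and $\chi\geq\log(2)/w$ on $[q_1,\infty)$. Furthermore, $\bar G(q_1+w/2)>1/20$, $w\leq q_1\leq3$, and $w\leq16q_1/\sqrt s$.
\end{lemma}

\begin{proof}
The function $\bar G$ is the survival function of $\sum_{i=r}^B\xi_i/i$, where the $\xi_i$ are i.i.d.~standard exponential. This sum has a log-concave density, so $\bar G$ and $1-\bar G$ are log-concave. The former gives the claims on $\chi$. The latter gives $1-\bar G(q_1+w/2)\leq2\sqrt2/3<19/20$.

The sum has mean in $[s/B,1]$ and standard deviation at most $2\sqrt s/B$. Markov's inequality gives $q_1\leq3$. By Chebyshev's inequality, $q_1$ and $q_2$ are within $4\sqrt s/B$ of the mean. For $s\geq64$ it follows that $q_1\geq s/(2B)$ and $w\leq8\sqrt s/B$, which gives the last claim. For $s<64$ that claim follows from $w\leq q_1$.
\end{proof}

Now fix $S$, $R$, $J$ and $x>0$, in either scale, and let $\delta=F_J(x)$ and $A(y):=\{j:|S_j|\leq y\}$. Every executed step has active set $A(y)$, where $y$ is the preceding critical value ($y=\infty$ in step $0$). Call $y\in[x,\infty]$ \emph{admissible} if $A(y)\supseteq J$. Let $\pi(y)$ be the probability of $\mathcal E(x,J)$ when the algorithm is started from $A(y)$. Define $\lz_A<\uz_A$ by $F_A(\lz_A)=1/3$ and $F_A(\uz_A)=2/3$.

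\begin{lemma}\label{lem:stop}
\begin{enumerate}
\item[(a)] Let $y_0\geq x$ and $\beta\in(0,1]$. Suppose that $F_A(z)/F_A(x)\geq\beta F_J(z)/\delta$ for all $z\geq x$ and all $A=A(y)$ with admissible $y\leq y_0$. Then $\pi(y_0)\leq\beta^{-1}\delta e^{1-\delta}$.
\item[(b)] Let $\delta\leq1/3$, and let $\nu$ be a finite measure on $[x,\infty)$. Suppose that $\nu((\lz_A,y])\geq F_A(x)$ whenever $y$ is admissible, $A=A(y)$ and $y>\uz_A$. Then $\pi(\infty)\leq3\delta+3\nu([x,\infty))$.
\end{enumerate}
\end{lemma}

\begin{proof}
For admissible $y$ and $A=A(y)$ we have $\pi(y)=F_A(x)+\int_{[x,\|S\|_A)}\pi\,dF_A$, and $\pi(y)=0$ for all other $y\geq x$. Moreover, $A(z)\subsetneq A$ for $z<\|S\|_A\leq y$. By induction on $|A(y)|$, therefore, $\pi\leq V$ on $[x,y_0]$ for every $V\geq0$ such that
\begin{equation}\label{eq:super}
F_A(x)+\int_{[x,y)}V\,dF_A\leq V(y)\qquad\text{for all admissible }y\leq y_0,\ A=A(y).
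\end{equation}

(a) Let $V_0:=\delta e^{F_J-\delta}$ and $\omega:=F_A(x)/\delta\leq1$. Note that $\int_x^yF_J\,dV_0=\delta(1-\delta)-V_0(y)(1-F_J(y))$. Integrating by parts and using $\beta\omega F_J\leq F_A\leq F_J$, we obtain
\begin{align*}
\beta F_A(x)+\int_x^yV_0\,dF_A&\leq(\beta-\delta)\omega\delta+V_0(y)F_J(y)-\beta\omega\int_x^yF_J\,dV_0\\
&=(\beta-1)\omega\delta^2+V_0(y)\big[F_J(y)+\beta\omega(1-F_J(y))\big]\leq V_0(y).
\end{align*}
So $V=V_0/\beta$ satisfies~\eqref{eq:super}.

(b) Let $V(y):=3\delta+3\nu([x,y])$. If $y\leq\uz_A$, the integral in~\eqref{eq:super} is at most $2V(y)/3\leq V(y)-\delta$. If $y>\uz_A$, it is at most $V(\lz_A)/3+2V(y)/3=V(y)-\nu((\lz_A,y])$. In both cases~\eqref{eq:super} holds.
\end{proof}

For the last lemma, let $Z$ and $Z^*$ be independent $\mathsf N_d(0,R)$, and write $\P^*(E):=\P((Z,Z^*)\in E\mid Z)$. Define
\begin{align*}
O_\phi(z,z^*)&:=(z\cos\phi+z^*\sin\phi,\ z^*\cos\phi-z\sin\phi),\\
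E^\sigma&:=\{(z+v,z^*):(z,z^*)\in E,\ \|v\|_\infty\leq\sigma\}.
\end{align*}
The rotation $O_\phi$ preserves the distribution of $(Z,Z^*)$. The lemma is an approximate version of this invariance that holds conditionally on $Z$.

\begin{lemma}\label{lem:rot}
Let $E\subseteq\R^{2d}$ be a finite union of (not necessarily closed) polyhedra. Let $\phi\neq0$ and $\sigma,\gamma>0$, and set $E':=(O_\phi(E^\sigma))^\sigma$. Then
\[
\P\big(\P^*(E)>\P^*(E')+\gamma\big)\leq2\exp\big(-\gamma^2\sigma/(4|\phi|)\big).
\]
\end{lemma}

\begin{proof}
Let $f(z,z^*):=(1-\mathrm{dist}(z,z^*)/\sigma)_+$, where $\mathrm{dist}(z,z^*)$ is the sup-norm distance from $z$ to the section of $E$ at $z^*$. Define $g$ in the same way from $O_\phi(E^\sigma)$. Then $\mathbf 1_E\leq f\leq g\circ O_\phi$ and $g\leq\mathbf 1_{E'}$. Hence
\[
\omega(z):=\big(\E f(z,Z^*)-\E g(z,Z^*)\big)_+
\]
satisfies $\P^*(E)-\P^*(E')\leq\omega(Z)$, and $\omega$ is $2/\sigma$-Lipschitz for the sup-norm. Write $(Z_t,Z_t^*)=O_t(Z,Z^*)$. For every integer $k\geq1$, rotation invariance gives
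\begin{align*}
\E\,\omega(Z)^{k+1}&=\E\big[\omega(Z)^kf(Z,Z^*)-\omega(Z_\phi)^kg(Z_\phi,Z_\phi^*)\big]\\
&\leq\E\big|\omega(Z)^k-\omega(Z_\phi)^k\big|\leq k\,\frac{2|\phi|}{\sigma}\,\E\,\omega(Z)^{k-1}.
\end{align*}
The last step is the Maurey--Pisier interpolation. Write $Z=R^{1/2}\xi$ and $Z^*=R^{1/2}\xi^*$ with $(\xi,\xi^*)$ standard normal, and put $\Omega(\xi)=\omega(R^{1/2}\xi)^k$. The rows of $R^{1/2}$ are unit vectors, so $\|\nabla\Omega\|_2\leq2k\omega^{k-1}/\sigma$ almost everywhere. With $(\xi_t,\xi_t^*)=O_t(\xi,\xi^*)$, we have $\Omega(\xi_\phi)-\Omega(\xi)=\int_0^\phi\langle\nabla\Omega(\xi_t),\xi_t^*\rangle\,dt$, and $\xi_t^*$ is standard normal and independent of $\xi_t$.

Thus the even moments of $\omega(Z)$ are at most those of $\mathsf N(0,2|\phi|/\sigma)$. Markov's inequality for $\cosh(t\omega(Z))$, optimized over $t$, completes the proof.
\end{proof}

\section{Proofs for results in Section~\ref{sec:finite}}\label{app:finite}

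We begin with a construction that is valid in either scale. Let $0<\delta\leq1/20$. For $A\supseteq J$ put
\[
t_A:=(\lambda_A(x)-q_1)/w\qquad\text{and}\qquad D_A:=\lz_A-x\geq D_J>0.
\]
By Lemma~\ref{lem:G}, $t_A\geq t_J\geq1/2$, $t_J\leq\log_2(1/\delta)$, and $F_A(x)\leq\delta2^{-(t_A-t_J)}$. The convex function $\lambda_A$ decreases by $t_Aw$ on $[x,\lz_A]$ and by $w$ on $[\lz_A,\uz_A]$. Therefore
\begin{equation}\label{eq:geo}
\uz_A-x\geq(1+1/t_A)D_A\qquad\text{and}\qquad D_A\leq t_Aw/|\lambda_A'(\lz_A)|.
\end{equation}
For $i\geq0$ let $\tau_i:=t_J+i+1$. We say that $A$ lies in \emph{layer $i$} if $\tau_i-1\leq t_A<\tau_i$, in which case $F_A(x)\leq\delta2^{-i}$. Given \emph{windows} $[u_i,v_i]\subset(0,\infty)$, define
\begin{equation}\label{eq:nu}
\nu(dz):=\sum_{i\geq0}\delta2^{-i}(1+\tau_i)\mathbf 1\{u_i\leq z-x\leq v_i\}\frac{dz}{z-x}.
\end{equation}
Since $\log(1+1/t)\geq1/(1+t)$, every $A$ in layer $i$ satisfies
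\begin{equation}\label{eq:cover}
\nu\big((x+u,\,x+(1+1/t_A)u]\big)\geq F_A(x)\qquad\text{if }[u,(1+1/t_A)u]\subseteq[u_i,v_i].
\end{equation}
If $\log(v_i/u_i)\leq C(\Gamma+\tau_i)$ for some $\Gamma\geq1$ and all $i$, the total mass of $\nu$ is at most $C\Gamma\psi(\delta)$.

\begin{proof}[Proof of Theorem~\ref{thm:cross}:]
We work in the logarithmic scale.

(i) We may assume $\delta\leq1/20$. Since $H_A(\lz_A)=e^{-q_1}\geq e^{-3}$, Lemma~\ref{lem:H}(c) gives $|\lambda_A'(\lz_A)|\geq cq_1/\sqrt{\log d}$. By~\eqref{eq:geo} and Lemma~\ref{lem:G},
\begin{equation}\label{eq:D1}
D_A\leq Ct_A\sqrt{\log(d)/s}.
\end{equation}
We claim that also
\begin{equation}\label{eq:D2}
D_A\leq Ct_A(1+D_A)D_J.
\end{equation}
This is trivial if $t_AD_J\geq c_0$, where $c_0$ is a small universal constant. So let $t_AD_J<c_0$. From $h_J\leq1$ we get $D_J\geq H_J(\lz_J)-H_J(x)\geq e^{-3}(1-e^{-w/2})\geq cw$. Hence $t_Aw\leq1$ if $c_0$ is small.

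Put $\rho:=e^{-t_Aw}\geq1/e$ and $\Delta:=4t_AD_J$. For small $c_0$ we have $x\geq H_A(x)\geq e^{-4}>\Delta$. By convexity of $\lambda_J$,
\[
\lambda_A(x-\Delta)\geq\lambda_J(x-\Delta)\geq q_1+\Delta t_Jw/D_J\geq q_1+2t_Aw.
\]
Thus $e^{q_1}H_A$ is at most $\rho^2$ at $x-\Delta$, equals $\rho$ at $x$, and equals $1$ at $x+D_A$. Lemma~\ref{lem:H}(b) yields
\[
\rho(1-\rho)\leq e^{q_1}h_A(x)(e^\Delta-1)\qquad\text{and}\qquad1-\rho\geq e^{q_1}h_A(x)(1-e^{-D_A}).
\]
Hence $D_A/(1+D_A)\leq1-e^{-D_A}\leq(e^\Delta-1)/\rho\leq C\Delta$, which is~\eqref{eq:D2}.

Combining~\eqref{eq:D1} and~\eqref{eq:D2} gives $D_J\leq D_A\leq Kt_A^2D_J$, with $K:=C(1+\sqrt{\log(d)/s})$. Take the windows $[D_J,3K\tau_i^2D_J]$ in~\eqref{eq:nu}. By~\eqref{eq:geo} and by~\eqref{eq:cover} with $u=D_A$, Lemma~\ref{lem:stop}(b) applies. The total mass of $\nu$ is at most $CN\psi(\delta)$, which proves (i).

(ii) In general,
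\begin{equation}\label{eq:rh}
(\log F_A)'=\chi(\lambda_A)|\lambda_A'|,\qquad\text{and}\qquad\chi(\lambda_A)\geq\chi(\lambda_J)\text{ for }A\supseteq J.
\end{equation}
Under the stated condition, $\lambda_A=\lambda_J+\lambda_{A\setminus J}$ for $A\supsetneq J$, so $|\lambda_A'|\geq|\lambda_J'|$. Hence Lemma~\ref{lem:stop}(a) applies with $\beta=1$.

(iii) Fix $\eps\in(0,1/2)$. If $\delta\geq1-\eps$, the probability is trivially at most $\delta e^{1-\delta}+\eps$. So let $\delta<1-\eps$.

The sets $A(y)$ form a chain. Let $J'$ be the smallest of them that contains $J$ and satisfies $F_{J'}(x)\leq\eps$, if there is one. The steps whose active set $A\supseteq J$ has $F_A(x)\leq\eps$ contribute at most $\P(\mathcal E(x,J'))\leq C\psi(\eps)$, by (i) and because $N$ is bounded. By the Markov property, it remains to bound $\pi(y_0)$ for admissible $y_0$ with $F_{A(y_0)}(x)>\eps$.

Let $A\supseteq J$ satisfy $F_A(x)>\eps$. Define $z^*$ by $F_J(z^*)=1-\eps$, and let $z\in[x,z^*]$. The $\mathrm{Beta}(r,s)$ distribution has mean $1-a$ and variance at most $a^2/s$. By Chebyshev's inequality, $H_A(z)$ and $H_J(z)$ are within $a/\sqrt{\eps s}$ of $1-a$. For large $s$ they therefore lie in $[1/4,1-a/2]$, and Lemma~\ref{lem:H}(c) gives
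\[
H_J(z)-H_A(z)\leq\Delta^2h_A(z),\qquad\text{where}\quad\Delta:=C\big(\log(d)/(\eps s)\big)^{1/4}\to0.
\]
Note that $z\geq H_J(z)>\Delta$ and $h_J(z)/H_J(z)\leq4$. Log-concavity of $H_J$, the inequality $H_A\leq H_J$, and Lemma~\ref{lem:H}(b) now yield
\begin{align*}
h_J(z)\Delta(1-2\Delta)\leq H_J(z)-H_J(z-\Delta)&\leq\Delta^2h_A(z)+H_A(z)-H_A(z-\Delta)\\
&\leq h_A(z)(\Delta^2+e^\Delta-1).
\end{align*}
So $|\lambda_A'|\geq(1-C\Delta)|\lambda_J'|$ on $[x,z^*]$. Integrating~\eqref{eq:rh} gives, on that interval,
\[
F_A(z)/F_A(x)\geq(F_J(z)/\delta)^{1-C\Delta}\geq\eps^{C\Delta}F_J(z)/\delta.
\]
For $z>z^*$ we use $F_A(z)\geq F_A(z^*)$. Hence Lemma~\ref{lem:stop}(a) applies with $\beta=(1-\eps)\eps^{C\Delta}$, and $\beta\to1-\eps$. Since $\eps$ was arbitrary, (iii) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fwer}:]
Suppose that the conditional probability of a false rejection given $(S,R)$ is at most $\Psi(F_J(\|S\|_J))$, for a non-decreasing $\Psi:[0,1]\to[0,1]$. Integrating over the upper level sets of $\Psi\circ G$ gives
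\begin{equation}\label{eq:int}
\P(J\not\subseteq\hat\Pi)\leq\varrho+\int_0^1\Psi(G(u))\,du.
\end{equation}
Since $s-1\leq aB$, the Chernoff bound shows that for $p=a+v\in(a,1)$,
\begin{equation}\label{eq:chernoff}
G(1-p)=\P(\mathrm{Bin}(B,p)\leq s-1)\leq e^{-B\,\kl(a,p)}.
\end{equation}
Moreover, $\kl(a,p)\geq v^2/(2p)\geq\min\{v^2/a,v\}/4$ and $\psi(\delta)\leq C\sqrt\delta$. Integrating over $v$, we find for every $\Gamma\geq1$ that
\begin{equation}\label{eq:int2}
\int_0^1\min\{1,C\Gamma\psi(G(u))\}\,du\leq a+C\Big(\sqrt{a\log(e\Gamma)/B}+\log(e\Gamma)/B\Big).
\end{equation}
By Theorem~\ref{thm:cross}(i), we may take $\Psi=\min\{1,CN\psi\}$ in~\eqref{eq:int}.
\end{proof}

\section{Proofs for results in Section~\ref{sec:worst}}\label{app:worst}

In this section we work in the original scale. We start with the regularity statement behind Theorem~\ref{thm:gauss}, using the convention $H_\emptyset\equiv1$.

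\begin{proposition}\label{prop:smooth}
There is a universal constant $K_0$ with the following property. Let $S=\theta+Z$ and $\bar x\geq1$. With probability at least $1-C/\bar x$,
\[
H_{A(x+D)}(\ell)\geq1/K\quad\Longrightarrow\quad H_{A(x)}(\ell)-H_{A(x+DK^{-6})}(\ell)\leq1/K
\]
holds simultaneously for all $x,\ell\in[\bar x/2,2\bar x]$ and all powers of two $K\in[K_0,\bar x^{1/12}]$ and $D\in[\bar x^{-2},1]$.
\end{proposition}

\begin{proof}
Put $\eps:=DK^{-6}$, $\gamma:=K^{-2}$ and $M_0:=K\bar x^2/D$. Let $y$ be a multiple of $\eps$ in $[x+\eps,x+2\eps]$. Let $\ell_0$ be a multiple of $\gamma/\bar x$ in $[\ell-\gamma/\bar x,\ell]$. Let $b$ be a multiple of $49\eps$ in $[-1,0]$, to be chosen in Step~3.

The number of possible tuples $(K,D,y,\ell_0,b)$ is at most polynomial in $\bar x$. For each tuple we apply Lemma~\ref{lem:rot} to non-random sets, with failure probabilities summing to at most $Ce^{-\sqrt{\bar x}/16}$. So all these applications are valid simultaneously with probability at least $1-C/\bar x$. We work on that event, assume $H_{A(x+D)}(\ell)\geq1/K$, and take $K_0$ large.

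\textbf{Step 1: $|\theta_j|<M_0$ for all $j\in A(y)$.} For $M=2^nM_0$, $n\geq0$, apply Lemma~\ref{lem:rot} with $\phi=8\bar x/M$, $\sigma=D/8$ and
\[
E=\big\{\exists j:\ M\leq|\theta_j|<2M,\ |\theta_j+z_j|\leq y,\ |z_j^*|\leq\bar x\big\}.
\]
The failure probability is at most $2\exp(-2^n\bar x/(256K^3))$. On $E^\sigma$, the relevant coordinate has $M/2\leq|z_j|\leq3M$. The rotation moves $z_j$ by at most $3M\phi^2/2+\bar x\phi\leq104D/K\leq D/4$, and it makes $|z_j^*|\geq(M/2)\sin\phi-\bar x>2\bar x$. So on $E'$ some $j$ has $|\theta_j+z_j|\leq x+D$ and $|z_j^*|>\ell$. This gives $\P^*(E)\leq1-1/K+\gamma$. If some $j\in A(y)$ had $M\leq|\theta_j|<2M$, we would have $\P^*(E)\geq1-2\bar\Phi(\bar x)$, a contradiction.

\textbf{Step 2: tilting the level moves the threshold.} Let $i$ range over signed indices $(j,\pm)$, with $\theta_i=\pm\theta_j$, and likewise for $S_i$, $Z_i$ and $Z_i^*$. Define
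\begin{align*}
P(b',y')&:=\P^*\big(\exists i:\ b'\leq S_i\leq y',\ Z_i^*>\ell\big),\\
Q(v)&:=\P^*\big(\exists i:\ b\leq S_i\leq y,\ Z_i^*-vZ_i>\ell\big).
\end{align*}
For $v_-:=-16\eps/\bar x$ and $v_+:=K^2\eps/\bar x$, we claim that
\begin{equation}\label{eq:Q}
Q(v_-)\leq P(b-49\eps,x)+8\gamma\qquad\text{and}\qquad Q(v_+)\leq1-1/K+8\gamma.
\end{equation}
Let $v\in\{v_-,v_+\}$ and
\[
E=\big\{\exists i:\ |\theta_i|\leq M_0,\ b\leq\theta_i+z_i\leq y,\ \bar x/4\leq z_i^*\leq3\bar x,\ z_i^*-vz_i>\ell_0\big\}.
\]
By Step~1, every $i$ with $b\leq S_i\leq y$ has $|\theta_i|\leq M_0$ and $|vZ_i|\leq2|v|M_0\leq\bar x/4$. By (G3), $1-H_{A(x+D)}(3\bar x)\leq\gamma$. Hence $Q(v)\leq\P^*(E)+\gamma$.

Apply Lemma~\ref{lem:rot} with $\phi=\arctan v$ and $\sigma=\eps/4$. The failure probability is at most $2\exp(-\bar x/(16K^6))$. On $E^\sigma$, the relevant coordinate has $(1-\cos\phi)|z_i|\leq M_0v^2\leq\eps/4$. Passing from $E$ to $E'$ therefore shifts $\theta_i+z_i$ by $z_i^*\sin\phi$, up to an error of at most $3\eps/4$.
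\begin{itemize}
\item For $v=v_-$, this shift lies in $[-48\eps,-3\eps]$, so the new value of $\theta_i+z_i$ lies in $[b-49\eps,x]$.
\item For $v=v_+$, it lies in $[0,3K^2\eps]$, so the new value lies in $[-x,x+D]$.
\end{itemize}
In both cases the new value of $z_i^*$ exceeds $(\ell_0-|v|\sigma)\cos\phi\geq\ell-2\gamma/\bar x$. By (G2), replacing this level by $\ell$ changes the $\P^*$-probability by at most $6\gamma$. This proves~\eqref{eq:Q}.

\textbf{Step 3: log-concavity.} By (G1), $1-Q$ is log-concave. We have $0=(1-\mu)v_-+\mu v_+$ with $0<\mu\leq16\gamma$, and $1-Q(v_+)\geq1/(2K)$. Hence
\[
1-Q(0)\geq(1-Q(v_-))^{1-\mu}(2K)^{-\mu}\geq1-Q(v_-)-16\gamma\log(2K).
\]
By the pigeonhole principle, we can choose $b$ with $P(b-49\eps,x)-P(b,x)\leq49\eps$. Since $Q(0)=P(b,y)$, it follows from~\eqref{eq:Q} that
\[
P(b,y)-P(b,x)\leq49\eps+8\gamma+16\gamma\log(2K)\leq1/(2K).
\]
Finally, suppose that $|Z_j^*|>\ell$ for some $j\in A(y)$ but for no $j\in A(x)$. Then, for $Z^*$ or for $-Z^*$, the event defining $P(b,y)$ occurs and the event defining $P(b,x)$ does not. By symmetry of $Z^*$, we conclude that $H_{A(x)}(\ell)-H_{A(y)}(\ell)\leq1/K$. As $y\geq x+\eps$, the claim follows.
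\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}:]
Let $x=\|S\|_J$, and let $\bar x$ be its median. We may enlarge $K_0$ as needed. Work on the event where $|x-\bar x|\leq\max(\bar x,B)/4$ and where, if $\bar x\geq B$, the conclusion of Proposition~\ref{prop:smooth} holds. By (G3) and that proposition, this event has probability at least $1-C/B$. We show that on it
\begin{equation}\label{eq:goal}
\P(J\not\subseteq\hat\Pi\mid S)\leq C\log(B)\,\psi(F_J(x)).
\end{equation}
Since $H_J(x)$ is uniformly distributed, the theorem then follows from~\eqref{eq:int2} with $\Gamma=\log B$.

Condition on $S$. Replacing $J$ by $A(x)$ leaves $\mathcal E(x,J)$ unchanged and does not increase $F_J(x)$. So assume that $J=A(x)$ and $0<\delta\leq1/20$, and use the notation of Appendix~\ref{app:finite}. By~\eqref{eq:geo} and (G3), $D_A\leq C_1t_A$ for a universal $C_1\geq1$. Since $G'\leq B$, (G2) gives $D_J\geq1/(4B(x+2))$. Let $\ell>x$ be the median of $F_J$. From $G(u)\geq u^B$ we get $1-H_J(\ell)\geq1/(2B)$, so (G3) gives $\ell\leq x+C(t_J+\log B)$.

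Let $K_i$ be the smallest power of two above $K_0Be^{3\tau_i+3}$. Every $A$ in layer $i$ has $H_A(x)\geq1/K_i$. We apply Lemma~\ref{lem:stop}(b) to the measure~\eqref{eq:nu} plus an atom of mass $\delta$ at $\ell$. To choose window $i$, consider the admissible $y$ for which $A=A(y)$ lies in layer $i$ and $y>\uz_A$. If there are none, take the window $[1,2]$.

\textbf{Case 1: $K_i^{12}>\bar x$.} Then $x\leq2K_i^{12}$, so $D_J\geq cK_i^{-13}$. Take the window $[cK_i^{-13},3C_1\tau_i]$, and use~\eqref{eq:geo} and~\eqref{eq:cover} with $u=D_A$.

\textbf{Case 2: $K_i^{12}\leq\bar x$.} Then $x,\ell\in[\bar x/2,2\bar x]$. Let $y_i:=\sup\{y:H_{A(y)}(x)\geq1/K_i\}$. The points $y$ under consideration satisfy $D_J<y-x\leq y_i-x$, and $D_J\geq2\bar x^{-2}$. Let $D$ be the largest power of two with $D\leq1$ and $D<y_i-x$. Then $D\geq\bar x^{-2}$ and $H_{A(x+D)}(\ell)\geq1/K_i$. Take the window $[DK_i^{-6}/3,\,3C_1\tau_iD]$.

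If $y\leq x+DK_i^{-6}$, Proposition~\ref{prop:smooth} gives $1/3<1/2-B/K_i\leq F_A(\ell)\leq1/2$. So $(\lz_A,y]$ contains the atom.

If $y>x+DK_i^{-6}$, let $v:=\min\{y-x,3C_1\tau_i\}$. Then $v\geq(1+1/t_A)D_A$. Moreover, $DK_i^{-6}\leq v\leq3C_1\tau_iD$, because either $D=1$ or $y-x\leq2D$. So~\eqref{eq:cover} applies with $u=v/(1+1/t_A)$, and the interval appearing there is contained in $(\lz_A,y]$.

All windows satisfy $\log(v_i/u_i)\leq C(\log B+\tau_i)$. The total mass is hence at most $C\log(B)\psi(\delta)$, which proves~\eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kappa}:]
Let $\sigma_B:=\sqrt{a(1-a)/B}$ and $u_t:=1-a+t\sigma_B$. Then $G(u_t)\to\Phi(t)$, and Hoeffding's inequality gives $\min\{G(u_t),1-G(u_t)\}\leq Ce^{-ct^2}$ with constants depending on $\alpha$. Note also that $\int_0^1G=a$.

\textbf{Upper bound.} By Theorem~\ref{thm:cross}(i) and (iii), we may use~\eqref{eq:int} with
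\[
\Psi(\delta)=\min\{1,\,C\psi(\delta),\,\delta e^{1-\delta}+o(1)\}.
\]
Dominated convergence gives $\sigma_B^{-1}\int_0^1[\Psi(G(u))-G(u)]\,du\to\kappa$.

\textbf{Lower bound.} Let $n=\lfloor(d-1)/2\rfloor$ and $\eps=(nB)^{-1/2}$, so that $\eps\sqrt B\to0$ and $n\eps\sqrt B\to\infty$. Let all entries of $R$ equal one. Let $S_j=\theta_j+Z_0$, where $Z_0\sim\mathsf N(0,1)$ and the $\theta_j$ run through $0,\pm\eps,\dots,\pm n\eps$. Then $x:=\|S\|_J=|Z_0|$, and the $|S_j|$ include $x,x+\eps,\dots,x+n\eps$.

Here $F_A$ does not depend on $A$, so the critical values can be taken from an i.i.d.~sequence. A false rejection occurs on $\{\hat c_0<x\}$, which has probability $a$. It also occurs on each of the events
\[
\big\{\hat c_0<x+n\eps,\quad\hat c_i<\hat c_{i-1}-\eps\text{ for }1\leq i<k,\quad\hat c_k<x\leq\hat c_{k-1}\big\},\qquad k\geq1,
\]
because every step before step $k$ then rejects something. All these events are disjoint. Given $H_J(x)=u_t$, the variables $\sqrt B(\hat c_i-x)$ converge in distribution to i.i.d.~normal variables that are negative with probability $\Phi(t)$. So the conditional probability of the $k$th event tends to $\Phi(t)(1-\Phi(t))^k/k!$. Fatou's lemma gives $\liminf(\W_G-a)/\sigma_B\geq\kappa$.
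\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:triple}:]
Put $\zeta:=p^*-a$, note that $\Lambda\to\infty$, and fix $\eps\in(0,1)$. In this proof, constants may depend on $\eps$ and on the sequences under consideration.

\textbf{Upper bound.} By convexity, $B\,\kl(a,a+v\zeta)\geq v\Lambda$ for $v\geq1$. Also $\psi(\delta)\leq C\delta^{1/(1+\eps)}$ and $N\leq e^\Lambda$. Theorem~\ref{thm:cross}(i), \eqref{eq:int} and~\eqref{eq:chernoff} give
\[
\W\leq a+(1+\eps)\zeta+C\zeta\int_{1+\eps}^\infty e^{\Lambda(1-v/(1+\eps))}\,dv=a+(1+\eps+o(1))\zeta.
\]

\textbf{Lower bound.} Duplicating a coordinate shows that $\W$ is non-decreasing in $d$. It therefore suffices to treat $\Lambda=O(B)$. Indeed, if $\Lambda/B\to\infty$ along a subsequence, we pass to smaller dimensions with $\Lambda/B\to\tau$ and let $\tau\to\infty$, which gives $\W\to1$. For $\Lambda=O(B)$, the number $p^*$ is bounded away from one and $\zeta\asymp\sqrt{\Lambda/B}$.

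\textbf{Step 1: the correlation matrix.} Let $p:=a+(1-\eps)\zeta$, and define $u$ by $2\bar\Phi(u)=p$. Set
\[
L:=\Big\lfloor\frac{N}{\log^2N}\Big\rfloor,\quad\rho_k:=L^{-4(k+1)},\quad\omega:=\frac{L^2}{\sqrt B},\quad\eta:=\frac1{L^2\sqrt B},\quad x:=\frac{L}{\rho_L\eta}.
\]
For $k=0,\dots,L$, let block $k$ consist of the variables $\rho_kZ_0+\sqrt{1-\rho_k^2}\,\xi_{k,i}$, $i\leq n_k$. Here $Z_0$ and the $\xi_{k,i}$ are i.i.d.~standard normal, and
\[
n_k:=\lceil1/\bar\Phi(b_k)\rceil\qquad\text{with}\qquad b_k:=(x-\rho_ku)/\sqrt{1-\rho_k^2}.
\]
Let $R$ be the correlation matrix of all these variables. We have $\log(x^2/B)=O(L\log L)=o(N)$, while $\log(\log(d)/B)\sim N$. So eventually $\sum_kn_k\leq(L+1)e^{x^2}\leq d$.

The maximum $\max_i\xi_{k,i}$ exceeds $b_k+v$ with probability at most $2e^{-b_kv}$. For $0\leq v\leq b_k$, it falls below $b_k-v$ with probability at most $\exp(-e^{b_kv/2})$. Its negative part has mean at most $2^{1-n_k}$. Hence $\E|\max_i\xi_{k,i}-b_k|\leq C/x$, and the same holds for $-\xi_{k,i}$. Consequently there is a variable $\Xi$, independent of $Z_0$ and with $\E\Xi\leq CL/x=C\rho_L\eta$, such that for every $k$ the largest absolute value in block $k$ is within $\Xi$ of $x+\rho_k(|Z_0|-u)$.

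Let $A_k$ be the union of blocks $k,\dots,L$. Then $\|Z\|_{A_k}$ is within $\Xi$ of $x+g_k(|Z_0|-u)$, where $g_k(v):=\max(\rho_kv,\rho_Lv)$ has slope at least $\rho_L$. The density of $|Z_0|$ is at most one. Therefore
\begin{equation}\label{eq:kink}
\big|1-H_{A_k}(x+\rho_kv)-2\bar\Phi(u+v)\big|\leq C\eta\qquad\text{for all }v\geq0.
\end{equation}
Let $p_k\geq p_k'\geq p_k''$ be the values of $1-H_{A_k}$ at $x$, at $x+\rho_k\eta=x+\rho_{k+1}\omega$, and at $x+\rho_k\omega$. By~\eqref{eq:kink}, $p_k$ and $p_k'$ equal $p+O(\eta)$, and $p_k''\leq pe^{-\omega/2}+C\eta$.

\textbf{Step 2: the run of the algorithm.} Let $J=A_L$, and let $S_j=x+\rho_k\omega$ on block $k<L$. Condition on a value of $S_J$ with $\|S\|_J>x$. Write $\hat c_k=H_{\hat\Pi_k}^{-1}(1-Y_k)$ with $Y_k$ i.i.d.~$\mathrm{Beta}(s,r)$.

Suppose that $\hat\Pi_k=A_k$ with $k<L$. If $Y_k>p_k$, a true null hypothesis is rejected. If $p_k''<Y_k<p_k'$, then either a true null hypothesis is rejected or $\hat\Pi_{k+1}=A_{k+1}$. So a false rejection occurs unless
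\[
\text{(A) }Y_k\in[0,p_k'']\cup[p_k',p_k]\text{ for some }k<L,\qquad\text{or}\qquad\text{(B) }Y_k\leq p_k\text{ for all }k<L.
\]
By Stirling's formula, the density of $Y_k$ at $v$ lies between $c\sqrt Be^{-(B+1)\kl(a,v)}$ and $C\sqrt B$. The exponential representation in the proof of Lemma~\ref{lem:G}, with $r$ and $s$ interchanged, gives $\E|\log(Y_k/a)|\leq C/\sqrt B$. Hence $\E|\log(Y_k/p)|\leq C\sqrt{\Lambda/B}$, and Markov's inequality yields $\P(Y_k\leq pe^{-\omega/2})\leq C\sqrt\Lambda/L^2$. Since $\log L\sim\Lambda$, the probability of (A) is at most $CL(\sqrt B\eta+\sqrt\Lambda/L^2)\to0$.

Next, consider the interval $[a+(1-2\eps/3)\zeta,\,a+(1-\eps/2)\zeta]$. It eventually lies above every $p_k$ and is longer than $B^{-1/2}$. By convexity, $B\,\kl(a,\cdot)\leq(1-\eps/2)\Lambda$ on it. Hence $\P(Y_k>p_k)\geq ce^{-(1-\eps/2)\Lambda}$, and the probability of (B) is at most $\exp(-cLe^{-(1-\eps/2)\Lambda})\to0$.

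\textbf{Step 3: conclusion.} By Step~2, the conditional probability of a false rejection is $1-o(1)$, uniformly on $\{\|S\|_J>x\}$. By~\eqref{eq:kink}, that event has probability $p+O(\eta)$. If $\zeta$ is bounded away from zero, this already gives $\W\geq a+(1-\eps-o(1))\zeta$, with constant statistics for the false null hypotheses.

In general, modify $S$ on the event $\{H_J(\|S\|_J)>1-a\}$ by setting $S_j=M$ for all $j\notin J$. As $M\to\infty$, step $0$ then rejects all false null hypotheses with probability tending to one. In the limit, a false rejection on this event thus has conditional probability at least $F_J(\|S\|_J)$. Since $\int_{1-a}^1G=a-O(B^{-1/2})$ and $\eta\leq B^{-1/2}=o(\zeta)$, we obtain
\[
\W\geq\int_{1-a}^1G(v)\,dv+(1-o(1))(p-a-C\eta)=a+(1-\eps-o(1))\zeta.
\]
As $\eps$ was arbitrary, the first claim follows. The two special cases follow from $\kl(a,a+v)\sim v^2/(2\alpha(1-\alpha))$ as $v\to0$, and from $p^*\to1$ as $\Lambda/B\to\infty$.
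\end{proof}

\end{document}
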